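# Weight Decay Discards Nuisance Features in Nonlinear Non-contrastive Self-supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2021) proposed that non-contrastive self-supervised learning selects features through weight decay: a feature with augmentation variance $\sigma^2$ is discarded once the weight decay exceeds $\frac{1}{4(1+\sigma^2)}$. Their proof needs a linear network initialized at a multiple of the identity. We prove that the same threshold holds for smooth nonlinear networks of any depth and width, with all layers trained. The architecture enters the threshold only through the squared norm of one mean Jacobian, and the constant is optimal. The result applies to DirectSet($\alpha$) when the first-layer bias is slightly perturbed and learns faster than the predictor changes. It follows from an exact identity: the nuisance weights obey the linear dynamics plus two further terms, and under these conditions neither term can sustain them. We also analyze which features are kept. For a layer of erf neurons of any width, DirectCopy with a small predictor gain converges from almost every initialization. Given enough neurons, its limit encodes the whole invariant subspace and nothing else.

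## 1 Introduction

Non-contrastive self-supervised learning (**nc-SSL**) trains a network to predict its own output on a second augmented view of the input. BYOL (Grill et al., 2020) and SimSiam (Chen & He, 2021) are the standard examples. Tian et al. (2021) showed in a linear model how such methods escape the constant solution.

Wang et al. (2021) then asked what is learned. They studied DirectSet($\alpha$), which computes the predictor from the correlation matrix of the representation. In their model, augmentation adds noise of variance $\sigma^2$ on a nuisance subspace $B$ and leaves its complement $S$ unchanged. When the weight decay satisfies

$$\frac{1}{4(1+\sigma^2)}<\eta<\frac14,$$

a linear network started at a large enough multiple of the identity converges to a multiple of the projection onto $S$.

Their argument follows each eigenvalue of the weight matrix separately, which is impossible in a nonlinear network. There is also a reason to doubt the conclusion. A nonlinear network can benefit from noise, because noise changes the average gain of a neuron. Section 5 gives an example in which *stronger* augmentation makes a discarded feature grow back. This leaves open whether thresholding by weight decay is a property of nc-SSL or only of linear networks.

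**Main Contributions.** First, we prove the threshold for encoders $g_\vartheta(Wx+b)$, where $g_\vartheta$ is any smooth network (Theorem 1). Suppose the mean Jacobian of $g_\vartheta$ has norm at most $L$ and

$$\eta>\frac{L^2}{4(1+\sigma^2)}.$$

Then the weights on $B$ vanish exponentially fast, provided the bias $b$ is trained as in Section 4.1. The signal in $S$ and its augmentation can be non-Gaussian. We also allow general, non-commuting nuisance and noise covariances, and we find the optimal threshold for them.

Second, we show that the invariant features survive. For deep networks with a well-conditioned Jacobian, the weights on $S$ do not vanish (Proposition 5). For $m$ erf neurons and a small predictor gain, plain gradient flow converges from almost every initialization. Its limit ignores $B$ and has the largest possible rank, $\min(m,\dim S)$ (Theorem 6). This holds throughout the interval of Wang et al.

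**Organization.** Section 2 reviews earlier work and Section 3 recalls the algorithm. Section 4 states the results, Section 5 examines their hypotheses, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Works

**Linear networks:** Tian et al. (2021), Wang et al. (2021) and Littwin et al. (2024) reduce nc-SSL to scalar equations under isotropy or diagonality assumptions. Ponce et al. (2026) study equilibria without these assumptions and show that stop-gradient training is generally not a gradient flow. De Melo Costa et al. (2026) linearize around the collapsed solution.

**Nonlinear encoders:** Wen & Li (2022) analyze two cubic neurons learning two features. Arbel et al. (2026) prove convergence and a spectral threshold for a flow in function space, with an optimal predictor and a penalty on the outputs. That model has no network weights, so it does not describe weight decay in a network. Liu et al. (2022) relate the predictor to explicit decorrelation losses.

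**Irrelevant directions in supervised learning:** Mousavi-Hosseini et al. (2023) use Stein's lemma to show that strong weight decay removes irrelevant Gaussian directions from a two-layer network. Tsikouras et al. (2025) extend this to any architecture and any positive weight decay, at second-order stationary points. They observe that Stein's lemma converts the gradient in $W$ into the Hessian in $b$, and we use this idea. In their setting the objective is fixed and the labels are independent of the irrelevant directions. In nc-SSL the target depends on the nuisance and reinforces it, so a positive threshold appears, and there is no fixed objective.

**Comparison with Wang et al. (2021):** We keep their unnormalized loss, their tied target network and their symmetric positive semi-definite predictor. The last property is essential to Theorem 1. We remove linearity and identity initialization, and in Theorem 1 also isotropy and Gaussianity of the signal. Unlike them, we treat only the population loss.

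## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. We choose coordinates so that $S$ consists of the first $r$ coordinates of $\mathbb R^d$ and $B$ of the remaining ones. A matrix $W\in\mathbb R^{m\times d}$ splits accordingly as $(W_S,W_B)$. The projection onto $S$ is $P_S$.

### 3.2 DirectSet($\alpha$) and DirectCopy

Let $f_\theta:\mathbb R^d\to\mathbb R^h$ be the encoder, let $x_1,x_2$ be two views of one input, and put $f_i=f_\theta(x_i)$. The loss is

$$\tfrac12\,\mathbb E\,\|W_pf_1-\operatorname{StopGrad}(f_2)\|^2 .$$

Let $F=\mathbb E f_1f_1^\top$ and $K=\mathbb E f_1f_2^\top$. DirectSet($\alpha$) keeps a moving average of $F$ and sets

$$\dot{\hat F}=\beta(F-\hat F),\qquad W_p=\gamma\hat F^{\alpha}+\epsilon I. \tag{1}$$

Here $\alpha,\beta,\gamma>0$, $\epsilon\ge0$ and $\hat F(0)\succ0$. The *gain* $\gamma$ replaces the normalization of $\hat F^\alpha$ used in practice. DirectPred is the case $\alpha=1/2$ and DirectCopy is the case $\alpha=1$.

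## 4 Theoretical Analysis of Nonlinear DirectSet($\alpha$)

### 4.1 Setup

**Assumption 1 (Data distribution).** The views are $x_i=(s_i,\,u+n_i)$, where $u\sim\mathcal N(0,\Sigma_0)$, $n_i\sim\mathcal N(0,\Sigma_1)$ and $\Sigma:=\Sigma_0+\Sigma_1\succ0$. The signals $s_1,s_2$ are conditionally i.i.d. given a variable $s$ and have finite moments of all orders. The variables $(s,s_1,s_2)$, $u$, $n_1$, $n_2$ are independent.

The *isotropic model* of Wang et al. is the case $s_1=s_2\sim\mathcal N(0,I)$, $\Sigma_0=I$, $\Sigma_1=\sigma^2I$. We define

$$\eta_*:=\max_{p\ge0}\lambda_{\max}(p\Sigma_0-p^2\Sigma)=\max_{\|y\|=1}\frac{(y^\top\Sigma_0y)^2}{4\,y^\top\Sigma y}.$$

In the isotropic model, $\eta_*=\frac1{4(1+\sigma^2)}$.

**Assumption 2 (Network model).** The parameters are $\theta=(W,b,\vartheta)$ with $W\in\mathbb R^{m\times d}$, and

$$f_\theta(x)=g_\vartheta(Wx+b)-\mathbb E\,g_\vartheta(Wx_1+b).$$

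The map $(z,\vartheta)\mapsto g_\vartheta(z)$ is $C^3$. It and its derivatives grow at most polynomially in $z$, locally uniformly in $\vartheta$.

The output is thus centered, as in batch normalization. In the linear isotropic model this is automatic. We write

$$J_i=\partial_zg_\vartheta(Wx_i+b)\in\mathbb R^{h\times m},\qquad \bar J=\mathbb EJ_1 .$$

**Training procedure:** Define

$$U(\theta;W_p)=\tfrac12\operatorname{tr}(W_p^2F)-\tfrac12\operatorname{tr}(W_pK)+\tfrac\eta2\big(\|W\|_F^2+\|\vartheta\|^2\big).$$

The views are exchangeable and $W_p$ is symmetric. Hence, at fixed $W_p$, the differential of the first two terms is $\mathbb E\langle W_p\,df_1,\,W_pf_1-f_2\rangle$. This is exactly the stop-gradient update, so training is

$$\dot W=-\nabla_WU,\qquad \dot\vartheta=-\nabla_\vartheta U,\qquad \dot b=-\kappa\nabla_bU, \tag{2}$$

coupled with (1). The bias has learning rate $\kappa\ge1$ and no weight decay.

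To keep the bias from resting at saddle points, we perturb it as in Jin et al. (2017). At each time $kT/\kappa$, $k=0,1,\dots$, we add to $b$ an independent uniform vector from the ball of radius $\varrho$.

We call a convex set $\mathcal C$ of parameters *$L$-regular* if the following hold on $\mathcal C$:

- $W$ and $\vartheta$ are bounded;
- $F$, $K$ and their first three derivatives are bounded;
- $\|\bar J\|\le L$.

For a compact set only the last condition is a restriction.

### 4.2 Discarding Nuisance Features in Deep Networks

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $\alpha,\gamma,\epsilon,\hat F(0)$. Let $\mathcal C$ be $L$-regular and suppose*

$$\mu:=\eta-L^2\eta_*>0 .$$

*For every sufficiently small $\varrho>0$ there are $T,c_0,c,C>0$ with the following property. Let $\beta\le c_0\kappa$, $\theta(0)\in\mathcal C$ and $t\ge0$. Then with probability at least $1-2e^{-ct}$, either the trajectory has left $\mathcal C$ by time $t$, or*

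$$\|W_B(t)\|_F\le C\,e^{-\mu t/2}\,\|W_B(0)\|_F .$$

*In particular, $W_B\to0$ exponentially fast, almost surely on the event that the trajectory stays in $\mathcal C$.*

The condition $\beta\le c_0\kappa$ can be met in two ways. One can use a common learning rate ($\kappa=1$) and a long averaging window, or any window and a fast bias. For bounded networks, the hypothesis that the trajectory stays in $\mathcal C$ can be removed.

**Corollary 2.** *Suppose $g$ and its first three derivatives in $(z,\vartheta)$ are bounded, $\|\partial_zg\|\le L$, and $\eta>L^2\eta_*$. Then for every initialization, with $\varrho$, $T$ and $\beta/\kappa$ chosen as in Theorem 1, $W_B\to0$ exponentially fast almost surely.*

An example is a tanh layer followed by any smooth network whose weights are frozen, or are trained through a parametrization with bounded values and derivatives.

**Why nonlinearity does not raise the threshold:** The proof rests on the following identity. Let $D=W_p^2f_1-W_pf_2$, and define the $m\times m$ matrices

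$$A=\mathbb E\,J_1^\top W_pJ_2,\qquad H=\mathbb E\Big[J_1^\top W_p^2J_1+\sum_{k=1}^hD_k\,\nabla_z^2g_{\vartheta,k}(Wx_1+b)\Big],\qquad \Gamma=A-\bar J^\top W_p\bar J .$$

**Lemma 3.** *For every $\theta$ and every $W_p\succeq0$, we have $\Gamma\succeq0$ and*

$$\dot W_B=AW_B\Sigma_0-HW_B\Sigma-\eta W_B . \tag{3}$$

*Equivalently,*

$$\dot W_B=\underbrace{\bar J^\top\big(W_p\bar JW_B\Sigma_0-W_p^2\bar JW_B\Sigma\big)-\eta W_B}_{\text{linear dynamics}}\;-\;\Gamma W_B\Sigma_1\;-\;(\nabla_b^2U)\,W_B\Sigma . \tag{4}$$

*Consequently, with $\omega=\max\{0,-\lambda_{\min}(\nabla_b^2U)\}$,*

$$\tfrac12\tfrac{d}{dt}\|W_B\|_F^2\le\big(\|\bar J\|^2\eta_*-\eta+\|\Sigma\|\,\omega\big)\|W_B\|_F^2 . \tag{5}$$

The first part of (4) is the update of the linear network $x\mapsto\bar JWx$. The matrix $\Gamma$ is the covariance of the Jacobians of the two views, weighted by the predictor, and its term always damps $W_B$. The last term damps $W_B$ whenever the bias is at a local minimum. Informally, anything the network could gain from Gaussian noise in its first layer, it could also gain by moving its bias.

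The bias need not converge, because the predictor keeps moving. The next lemma shows that it still spends little time at negative curvature.

**Lemma 4.** *Let $\mathcal C$ be $L$-regular and $\delta\in(0,1]$. For every sufficiently small $\varrho>0$ there are $T,c_0,c,C_0>0$ with the following property. Let $\beta\le c_0\kappa$, $\theta(0)\in\mathcal C$ and $t\ge0$. Then with probability at least $1-2e^{-ct}$, either the trajectory has left $\mathcal C$ by time $t$, or*

$$\int_0^t\omega\,dt'\le6\delta t+C_0 .$$

Theorem 1 follows by integrating (5). Appendix A gives the proofs and the choice of constants.

### 4.3 Keeping Invariant Features

Theorem 1 alone would be consistent with total collapse. The predictor regularization $\epsilon$ excludes this for a class of deep networks.

**Proposition 5.** *Consider the isotropic model. Suppose $\partial_zg$ and $\partial_z^2g$ are bounded and $(\partial_zg)^\top\partial_zg\succeq L_0^2I$ everywhere. If $\eta<L_0^2\,\epsilon(1-\epsilon)$ and $W_S(0)\ne0$, then $W(t)$ does not tend to zero.*

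For example, let $g(z)=\psi(\cos z,\sin z)$. Here $\psi$ is a fixed smooth network of any depth whose Jacobian is injective with singular values in $[L_0,L]$. Corollary 2 and Proposition 5 both apply. So $W_B\to0$ and $W_S\not\to0$ whenever

$$\frac{L^2}{4(1+\sigma^2)}<\eta<L_0^2\,\epsilon(1-\epsilon).$$

For one nonlinear layer we can prove that *every* invariant direction is kept. Let

$$f(x)=\phi(Wx),\qquad \phi(z)=\int_0^ze^{-t^2/2}\,dt,$$

with $\phi$ applied entrywise. There is no bias, no perturbation and no moving average. We run $\dot W=-\nabla_WU$ with the DirectCopy predictor $W_p=\gamma F+\epsilon I$.

**Theorem 6.** *Consider the isotropic model and any width $m$. Let $\epsilon\in[\frac12,1)$ and*

$$\eta_\epsilon:=\max\{0,\;\epsilon-(1+\sigma^2)\epsilon^2\}<\eta<\epsilon-\epsilon^2 .$$

*(a) If $0<\gamma\le\dfrac{\sqrt{\eta(\eta-\eta_\epsilon)}}{6(1+\sigma^2)m^{3/2}}$, then $W(t)$ converges from every initialization, and $\|W_B(t)\|_F=O(e^{-(\eta-\eta_\epsilon)t/2})$.*

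*(b) For every $\gamma>0$ and almost every initialization, if $W(t)$ converges, then its limit $W^\infty$ satisfies*

$$W^\infty_B=0,\qquad \operatorname{rank}W^\infty=\min(m,r).$$

*If $m\le r$, then also $W^\infty(W^\infty)^\top=a^2I$, where $a>0$ depends only on $\eta,\epsilon,\gamma$.*

For $\epsilon=1/2$ the range of $\eta$ contains the interval $\big(\frac1{4(1+\sigma^2)},\frac14\big)$, because $1-\sigma^2\le\frac1{1+\sigma^2}$. For $m=r$ we obtain $(W^\infty)^\top W^\infty=a^2P_S$. This is the conclusion of Wang et al., up to a rotation, for a nonlinear network with random initialization. The proof is in Appendix B.

### 4.4 Downstream Tasks

Take the limit in Theorem 6 with $m\ge r$. Its kernel is $B$ and $\phi$ is injective, so $f(x)$ and $P_Sx$ determine each other. The representation therefore loses no information about any label that depends on $P_Sx$, linearly or not.

When $m=r$, the vector $a^{-1}\phi^{-1}(f(x))$ lists the coordinates of $P_Sx$ in an orthonormal basis of $S$. Every such task then becomes a problem with $r$-dimensional standard Gaussian inputs, and its sample complexity does not depend on $d$.

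## 5 Ablation Study

**Weight decay:** The threshold in Theorem 1 cannot be lowered, for any $\Sigma_0,\Sigma_1,L$. Let $0<\eta\le L^2\eta_*$, and take $m=h=1$, $g(z)=Lz$ and $\epsilon=0$. By continuity, some $p>0$ satisfies $L^2\lambda_{\max}(p\Sigma_0-p^2\Sigma)=\eta$.

Set $W_S=0$ and let $W_B^\top$ be a corresponding eigenvector, scaled so that $\gamma F^\alpha=p$. Set $\hat F(0)=F$. Then $\dot W_B=0$ by (3). Also $\dot W_S=0$, since $D$ is centered and independent of $s_1$. The bias has no effect on $f$, so the nuisance is kept forever.

**Training the bias:** The bound of Theorem 1 fails if the bias is frozen. Take the isotropic model with $r=1$ and $d=2$. Let $\alpha=\gamma=1$, $\epsilon=0$, $b=0$, $\eta<1/4$, and

$$g(z)=z_1\big(1+\tfrac14(1-\cos z_2)\big).$$

Put $p=(1+\sqrt{1-4\eta})/2$. At $W_S=(\sqrt p,0)^\top$, $W_B=0$, $\hat F=p$ we have

$$\bar J=(1,0),\qquad A=\operatorname{diag}(p,0),\qquad H=\operatorname{diag}(p^2,-\eta p/4).$$

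This point is an equilibrium because $p-p^2=\eta$. By (3), the second nuisance weight has linearized growth rate $\eta\big(p(1+\sigma^2)/4-1\big)$, which is positive for all $\sigma^2\ge7$. Small nuisance weights are therefore amplified by an arbitrarily large factor inside any ball around this point. This happens even though $L$ is close to $1$ and $\eta_*\to0$ as $\sigma\to\infty$.

**Predictor rule:** For the erf encoder, the threshold at equilibrium does not depend on how the predictor is obtained. In the isotropic model with $\eta>\frac1{4(1+\sigma^2)}$, every equilibrium of BYOL or SimSiam with a linear predictor and unnormalized loss has $W_B=0$. See Appendix B.1.

## 6 Conclusion

The weight decay threshold found in linear networks extends to general smooth architectures. Once the first-layer bias is at a local minimum, nonlinearity only adds damping to Gaussian nuisance directions.

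Several cases remain open. Theorem 1 needs Gaussian nuisance, a tied target network, a bound on the mean Jacobian, and a small ratio $\beta/\kappa$. It does not assert that the remaining weights converge. Recovery of all invariant directions is proved only for one erf layer, and convergence there only for small gain. We do not treat finite samples or the normalized loss.

## A Proofs for Deep Networks

### A.1 Dynamics of the Nuisance Weights

**Proof of Lemma 3.** Since $\mathbb ED=0$, differentiating the centering term contributes nothing to the gradient. Writing $u_i=u+n_i$, we have

$$\nabla_{W_B}U=\mathbb E\big[J_1^\top D\,u_1^\top\big]+\eta W_B,\qquad \nabla_bU=\mathbb E\big[J_1^\top D\big].$$

The pair $(u_1,u_2)$ is Gaussian and independent of $(s_1,s_2)$, with $\mathbb Eu_1u_1^\top=\Sigma$ and $\mathbb Eu_2u_1^\top=\Sigma_0$. The expected derivatives of $J_1^\top D$ in $u_1$ and $u_2$ are $HW_B$ and $-AW_B$. Stein's lemma (Lemma 9), applied conditionally on $(s_1,s_2)$, gives (3).

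Next we differentiate $\nabla_bU$ in $b$. Both $f_1$ and $f_2$ depend on $b$, with $\partial_bf_i=J_i-\bar J$. Hence

$$\nabla_b^2U=\big(H-\bar J^\top W_p^2\bar J\big)-\big(A-\bar J^\top W_p\bar J\big).$$

Thus $H=\bar J^\top W_p^2\bar J+\Gamma+\nabla_b^2U$ and $A=\bar J^\top W_p\bar J+\Gamma$. Substituting into (3) and using $\Sigma-\Sigma_0=\Sigma_1$ gives (4).

Given $(s,u)$, the two views are i.i.d. With $\tilde J=\mathbb E[J_1\mid s,u]$, this gives

$$\Gamma=\mathbb E\big[(\tilde J-\bar J)^\top W_p(\tilde J-\bar J)\big]\succeq0 .$$

Finally, take the inner product of (4) with $W_B$. Let $p_i\ge0$ be the eigenvalues of $W_p$, and let $y_i^\top$ be the rows of $\bar JW_B$ in the corresponding eigenbasis. The linear part contributes

$$\sum_iy_i^\top(p_i\Sigma_0-p_i^2\Sigma)y_i-\eta\|W_B\|_F^2\le(\eta_*\|\bar J\|^2-\eta)\|W_B\|_F^2 .$$

The second part contributes $-\operatorname{tr}(W_B^\top\Gamma W_B\Sigma_1)\le0$. The third contributes at most $\omega\|\Sigma\|\|W_B\|_F^2$. This proves (5). $\square$

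### A.2 Negative Curvature along the Trajectory

We adapt the coupling argument of Jin et al. (2017) to a moving potential and to perturbations of the bias alone.

**Proof of Lemma 4.** While $\theta\in\mathcal C$, we have $0\prec\hat F\preceq\bar FI$, where $\bar F=\max\{\|\hat F(0)\|,\sup_{\mathcal C}\|F\|\}$. So $W_p$ stays in a bounded set. Choose $\Lambda\ge1$ that bounds $U$ and its first three $\theta$-derivatives there, and that is a Lipschitz constant of $U$, $\nabla U$ and $\nabla^2U$ in $W_p$. In particular $\omega\le\Lambda$.

**Choice of constants.** Put

$$\ell=\log\frac1\varrho,\qquad T=\frac{4\ell}\delta,\qquad R=\frac{\delta}{8\Lambda\sqrt\ell},\qquad \chi=\frac{R\varrho^2}4 .$$

All sufficiently small $\varrho$ satisfy

$$\ell\ge1,\qquad \varrho\le R/2,\qquad \Lambda\sqrt m\,\varrho\le\delta,\qquad 24\Lambda^2T\varrho\le\delta R^2. \tag{6}$$

Between two consecutive perturbations, $\hat F$ changes by at most $\beta\bar FT/\kappa\le c_0\bar FT$. The map $\hat F\mapsto\hat F^\alpha$ is uniformly continuous on bounded sets of positive semi-definite matrices. We can therefore choose $c_0$ so that $W_p$ changes by at most $\chi$ in that time. For DirectCopy, $c_0=\chi/(\gamma\bar FT)$ suffices.

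**Rescaling.** Let $\tau=\kappa t$ and $y=(\sqrt\kappa W,b,\sqrt\kappa\vartheta)$, and let primes denote $d/d\tau$. Then (2) becomes $y'=-\nabla_yU$. Since $\kappa\ge1$, the constant $\Lambda$ remains valid in these coordinates.

Window $k$ is the interval $kT\le\tau<(k+1)T$. Let $y_k$ be the state just before its perturbation, and let $U_k$ be $U$ with the predictor frozen at that moment. Inside the window, as long as the trajectory is in $\mathcal C$,

$$y'=-\nabla U_k(y)+\zeta,\qquad\|\zeta\|\le\Lambda\chi . \tag{7}$$

We call a window spent in $\mathcal C$ *still* if $\|y-y_k\|\le R$ throughout, and *moving* otherwise. We call it *curved* if $\lambda_{\min}(\nabla_b^2U_k(y_k))\le-\delta$. In a still window that is not curved,

$$\omega\le\delta+\Lambda R+\Lambda\chi\le3\delta .$$

It remains to count the other windows among the first $N$.

**Moving windows.** Suppose the first $N$ windows are spent in $\mathcal C$. By (7),

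$$\frac{d}{d\tau}U_k(y)\le-\tfrac12\|y'\|^2+\tfrac12\Lambda^2\chi^2 .$$

The perturbation raises $U_k$ by at most $\Lambda\varrho$, and passing from $U_k$ to $U_{k+1}$ costs at most $\Lambda\chi$. By (6), both $\Lambda\chi$ and $\frac12T\Lambda^2\chi^2$ are at most $\Lambda\varrho$. Summing over the windows,

$$\tfrac12\int_0^{NT}\|y'\|^2\,d\tau\le2\Lambda+3\Lambda\varrho N .$$

In a moving window the flow travels a distance at least $R-\varrho\ge R/2$. By Cauchy–Schwarz, it contributes at least $R^2/(8T)$ to the left side. By (6), the number of moving windows is at most

$$\frac{16\Lambda T}{R^2}+\frac{\delta N}\Lambda . \tag{8}$$

**Curved and still windows.** Condition on the past at the start of a curved window. Let $H_0=\nabla^2_yU_k(y_k)$, and choose a unit vector $v_0$ in the bias coordinates with $v_0^\top H_0v_0\le-\delta$.

Suppose two perturbations differ by a multiple of $v_0$ of length at least $\varrho^2$, and both make the window still. By (7) and convexity of $\mathcal C$, the difference $\Delta$ of the two trajectories satisfies

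$$\Delta'=-H_0\Delta+\nu,\qquad\|\nu\|\le\Lambda R\|\Delta\|+2\Lambda\chi .$$

As long as $\|\Delta\|\ge\varrho^2/2$, this gives $\|\nu\|/\|\Delta\|\le2\Lambda R=\delta/(4\sqrt\ell)$. Let $v=\Delta/\|\Delta\|$ and $Q=v^\top H_0v$. Then

$$Q'=-2\|H_0v-Qv\|^2+2\Big\langle H_0v-Qv,\frac{\nu}{\|\Delta\|}\Big\rangle\le\frac{\|\nu\|^2}{2\|\Delta\|^2}\le\frac{\delta^2}{32\ell}.$$

Since $Q\le-\delta$ initially and $T=4\ell/\delta$, we get $Q\le-7\delta/8$ during this time. Therefore

$$(\log\|\Delta\|)'\ge-Q-\delta/4\ge\delta/2 .$$

So $\|\Delta\|$ increases, and these bounds hold on the whole window. At its end, $\|\Delta\|\ge\varrho^2e^{\delta T/2}=1>2R$. This contradicts stillness.

Hence the perturbations that make the window still meet each line parallel to $v_0$ in a set of diameter at most $\varrho^2$. The volume of the unit ball in $\mathbb R^{m-1}$ is at most $\sqrt m$ times that in $\mathbb R^m$. The conditional probability of a still window is thus at most $\sqrt m\,\varrho\le\delta/\Lambda$.

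The number of curved and still windows before leaving $\mathcal C$ is therefore stochastically dominated by a $\mathrm{Binomial}(N,\delta/\Lambda)$ variable. By the Chernoff bound, it is at most $2\delta N/\Lambda$ except with probability $e^{-\delta N/(3\Lambda)}$.

**Conclusion.** Outside this event, if the trajectory stays in $\mathcal C$, then (8) and $\omega\le\Lambda$ give

$$\int_0^{NT}\omega\,d\tau\le6\delta NT+16\Lambda^2T^2/R^2 .$$

Take $N=\lfloor\kappa t/T\rfloor\ge t/T-1$, bound the last incomplete window by $\Lambda T$, and divide by $\kappa\ge1$. The lemma follows with $C_0=16\Lambda^2T^2/R^2+\Lambda T$ and $c=\delta/(3\Lambda T)$. $\square$

### A.3 Proofs of Theorem 1, Corollary 2 and Proposition 5

**Proof of Theorem 1.** The perturbations do not change $W_B$. While $\theta\in\mathcal C$, inequality (5) and Grönwall's inequality give

$$\|W_B(t)\|_F\le\exp\Big(-\mu t+\|\Sigma\|\int_0^t\omega\Big)\|W_B(0)\|_F .$$

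Apply Lemma 4 with $\delta=\min\{1,\mu/(12\|\Sigma\|)\}$ and set $C=e^{\|\Sigma\|C_0}$. The almost sure statement follows from the Borel–Cantelli lemma at integer times, together with $\omega\le\Lambda$ between them. $\square$

**Proof of Corollary 2.** Since $g$ is bounded, so are $F$, $\hat F$ and $W_p$. The gradient of the loss is then bounded by a constant $G$. Weight decay keeps the Euclidean norm of $(W,\vartheta)$ below the larger of its initial value and $G/\eta$. The set of parameters obeying this bound, with $b$ arbitrary, is $L$-regular and is never left. $\square$

**Proof of Proposition 5.** In the isotropic model, the derivation of (3) also applies to the coordinates in $S$, with $\Sigma_0=\Sigma=I$. It gives

$$\dot W_S=(A-H-\eta I)W_S .$$

In particular, $W_S$ does not vanish at any finite time.

Suppose $W\to0$, and let $J_b=\partial_zg_\vartheta(b)$. By the derivative bounds, $f_i\to0$ and $J_i-J_b\to0$ in mean square. Hence $\hat F\to0$, $W_p\to\epsilon I$, and

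$$A-H=\epsilon(1-\epsilon)J_b^\top J_b+o(1).$$

So $A-H-\eta I$ is eventually positive definite, and $\|W_S\|_F$ eventually increases. This is a contradiction. $\square$

## B Proofs for the erf Network

The encoder $\phi(Wx)$ is centered because $\phi$ is odd. We use $|\phi|\le\sqrt{\pi/2}$, $0<\phi'\le1$ and $\phi''(z)=-z\phi'(z)$. The gradient of the loss is smooth and bounded. Hence the flow exists for all positive and negative times, and forward trajectories are bounded. Let $w_j^\top$ be row $j$ of $W$, and in this appendix put $\mu=\eta-\eta_\epsilon$.

### B.1 Dynamics of the Nuisance Weights

Here the differential equation for $\phi$ plays the role that the bias played in Appendix A.

**Lemma 7.** *For every $\gamma>0$,*

$$\tfrac12\tfrac d{dt}\|W_B\|_F^2\le\Big(-\mu+\frac{1+\sigma^2}{4\eta}\|\dot W\|_F^2\Big)\|W_B\|_F^2 .$$

**Proof.** We have $H=\mathbb E[J_1^\top W_p^2J_1]+\operatorname{diag}(h_j)$, where $h_j=\mathbb E[D_j\phi''(w_j^\top x_1)]$. Also

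$$\dot w_j=-\mathbb E[D_j\phi'(w_j^\top x_1)x_1]-\eta w_j .$$

The identity $\phi''(z)=-z\phi'(z)$ then gives

$$h_j=\langle w_j,\dot w_j\rangle+\eta\|w_j\|^2\ge-\frac{\|\dot w_j\|^2}{4\eta}. \tag{9}$$

By Jensen's inequality, $A\preceq\mathbb E[J_1^\top W_pJ_1]$. The function $p-(1+\sigma^2)p^2$ decreases for $p\ge\frac12$, and $W_p\succeq\epsilon I$. Since $\|J_1\|\le1$,

$$A-(1+\sigma^2)\,\mathbb E[J_1^\top W_p^2J_1]\preceq\eta_\epsilon I .$$

Substituting this and (9) into (3) proves the lemma. $\square$

This computation also proves the last claim of Section 5. For an arbitrary predictor matrix, use $D=W_p^\top(W_pf_1-f_2)$. At an equilibrium, the target equals the online network and (9) gives $h_j\ge0$. Stein's lemma then yields

$$\eta\|W_B\|_F^2\le\mathbb E\langle W_pJ_1W_B,J_2W_B\rangle-(1+\sigma^2)\,\mathbb E\|W_pJ_1W_B\|_F^2\le\frac{\|W_B\|_F^2}{4(1+\sigma^2)} .$$

### B.2 Dynamics on the Invariant Subspace

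By (3), the subspace $\{W_B=0\}$ is invariant, and on it $K=F$. Let

$$q(y)=(\epsilon+\gamma y)-(\epsilon+\gamma y)^2,$$

and let $\Psi$ be a polynomial with $\Psi'=q$. Since $d\operatorname{tr}\Psi(F)=\operatorname{tr}(q(F)\,dF)$, the flow on this subspace is the gradient flow of

$$\Phi(W_S)=-\tfrac12\operatorname{tr}\Psi(F)+\tfrac\eta2\|W_S\|_F^2 .$$

Let $Z\in\mathbb R^{m\times r}$ be obtained from $W_S$ by dividing row $j$ by $\sqrt{1+\|w_j\|^2}$. The map $W_S\mapsto Z$ preserves rank and is a diffeomorphism onto a product of open unit balls. Put $X=ZZ^\top$. By Lemma 10, $F_{jk}=\arcsin X_{jk}$. So $\Phi$ is real analytic, and $\Phi=-\frac12G(X)$ with

$$G(X)=\operatorname{tr}\Psi(F)-\eta\sum_j\frac{X_{jj}}{1-X_{jj}} .$$

Define

$$\lambda(y)=\eta\,\frac d{dy}\frac{\sin y}{1-\sin y}=\eta\,\frac{(1+\sin y)^{1/2}}{(1-\sin y)^{3/2}} .$$

On $[0,\pi/2)$ this function increases from $\eta$ to $\infty$. Because $\epsilon\ge\frac12$, the function $q$ is strictly decreasing on $[0,\infty)$, and $q(0)>\eta$. So there is a unique $y_*\in(0,\pi/2)$ with $q(y_*)=\lambda(y_*)$.

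**Lemma 8.** *At a critical point of $\Phi$ of rank less than $\min(m,r)$, the Hessian has a negative eigenvalue. At a critical point of rank $m$, we have $F=y_*I$.*

The use of an unoccupied direction below is the usual argument for low-rank semidefinite problems (Journée et al., 2010). Moving $F$ toward a multiple of the identity is suggested by the star-shapedness theorem of Ageron (2022).

**Proof.** Let $M=\nabla G(X)$, a symmetric matrix. Criticality means $MZ=0$, so $\langle M,X\rangle=0$. Define the symmetric matrix

$$Y_{jk}=\cos(F_{jk})\,(y_*\delta_{jk}-F_{jk}).$$

The derivative of $F$ in the direction $Y$ is $y_*I-F$. Using $q(y_*)=\lambda(y_*)$, we get

$$\langle M,Y\rangle=\operatorname{tr}\big[(q(F)-q(y_*)I)(y_*I-F)\big]+\sum_j\big(\lambda(y_*)-\lambda(F_{jj})\big)(y_*-F_{jj}).$$

By monotonicity of $q$ and $\lambda$, both terms are nonnegative, and the first vanishes only if $F=y_*I$. Thus

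$$\langle M,Y\rangle>0\quad\text{unless }F=y_*I. \tag{10}$$

If $Z$ has rank $m$, then $MZ=0$ forces $M=0$, and (10) gives $F=y_*I$.

Now suppose $\operatorname{rank}Z<\min(m,r)$. Then $F\ne y_*I$, since otherwise $X=(\sin y_*)I$ would have rank $m$. Let $k(x)=x-\sqrt{1-x^2}\arcsin x$, and write $k[X]$ for its entrywise application. Then

$$X+Y=y_*\operatorname{diag}(\cos F_{jj})+k[X].$$

We have $k(0)=0$ and $k'(x)=x\arcsin(x)/\sqrt{1-x^2}$. So the Taylor series of $k$ converges on $(-1,1)$ and has nonnegative coefficients. The Schur product theorem gives $k[X]\succeq0$, and hence $X+Y\succeq0$.

By (10), $\langle M,X+Y\rangle=\langle M,Y\rangle>0$. Therefore some $v\in\mathbb R^m$ has $v^\top Mv>0$. Since $\operatorname{rank}Z<r$, there is a unit vector $n\in\mathbb R^r$ with $Zn=0$. Along the line $Z+t\,vn^\top$, the Gram matrix is $X+t^2vv^\top$. The second derivative of $\Phi$ at $t=0$ is thus $-v^\top Mv<0$. At a critical point the signature of the Hessian does not depend on the coordinates, which finishes the proof. $\square$

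### B.3 Proof of Theorem 6

**Part (a).** Let $U_0(W)=U(W;\epsilon I)$, which is bounded below. Then $\dot W=-\nabla U_0+\zeta$, where

$$\zeta=-\mathbb E\Big[J_1^\top\big((W_p^2-\epsilon^2I)f_1-(W_p-\epsilon I)f_2\big)x_1^\top\Big].$$

We have $\|F\|\le\mathbb E\|f_1\|^2\le\pi m/2$, and the hypothesis on $\gamma$ gives $\gamma\|F\|\le1$. Hence

$$\|W_p^2-\epsilon^2I\|+\|W_p-\epsilon I\|\le4\gamma\|F\| .$$

For any random vector $\psi$, Bessel's inequality gives $\|\mathbb E\psi x_1^\top\|_F^2\le(1+\sigma^2)\mathbb E\|\psi\|^2$. It follows that

$$\|\zeta\|_F^2\le16(1+\sigma^2)\gamma^2(\pi m/2)^3\le64(1+\sigma^2)\gamma^2m^3\le\frac{2\mu\eta}{1+\sigma^2}.$$

Since $\frac d{dt}U_0\le-\frac12\|\dot W\|_F^2+\frac12\|\zeta\|_F^2$, we obtain

$$\frac{1+\sigma^2}{4\eta}\int_0^t\|\dot W\|_F^2\le\frac{\mu t}2+O(1).$$

Lemma 7 now gives $\|W_B(t)\|_F=O(e^{-\mu t/2})$.

The trajectory is bounded and the vector field is smooth. Therefore $\dot W_S=-\nabla\Phi(W_S)+E(t)$, where $\|E(t)\|_F\le\rho(t):=C_1e^{-\mu t/2}$ for some $C_1>0$. Consider the analytic function $\tilde\Phi(W_S,\rho)=\Phi(W_S)+\rho^2/\mu$. Along the curve $(W_S(t),\rho(t))$,

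$$\frac d{dt}\tilde\Phi\le-\|\nabla\Phi\|_F^2+\|\nabla\Phi\|_F\,\rho-\rho^2\le-\tfrac12\big(\|\nabla\Phi\|_F^2+\rho^2\big)<0 .$$

Both $\|\nabla\tilde\Phi\|$ and the speed of the curve are $O(\|\nabla\Phi\|_F+\rho)$. So Lemma 11 applies, and $W_S(t)$ converges.

**Part (b).** Suppose $W(t)\to W^\infty$. Then $W^\infty$ is an equilibrium and $\dot W\to0$, so Lemma 7 gives $W_B^\infty=0$. Hence $W_S^\infty$ is a critical point of $\Phi$.

At such a point, the Jacobian of the vector field preserves the subspace $\{W_B=0\}$ and equals $-\nabla^2\Phi$ on it. If the rank is below $\min(m,r)$, Lemma 8 shows that this Jacobian has a positive eigenvalue. The point is then an unstable fixed point of the time-one map, which is a diffeomorphism. By Lemma 12, the initializations that converge to any such point form a null set.

For every other convergent trajectory, $\operatorname{rank}W^\infty=\min(m,r)$. If $m\le r$, Lemma 8 gives $X=(\sin y_*)I$. This means that $W^\infty(W^\infty)^\top=a^2I$ with $a^2=\sin y_*/(1-\sin y_*)$. $\square$

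## C Technical Tools

**Lemma 9 (Stein, 1981).** *Let $\xi$ be a centered Gaussian vector with covariance $\Xi$, possibly singular. Let $\psi$ be a $C^1$ map such that $\psi$ and its derivative grow at most polynomially. Then $\mathbb E[\psi(\xi)\xi^\top]=\mathbb E[\partial\psi(\xi)]\,\Xi$.*

**Lemma 10 (Williams, 1997).** *If $(z,z')$ is a centered Gaussian pair, then*

$$\mathbb E[\phi(z)\phi(z')]=\arcsin\frac{\mathbb Ezz'}{\sqrt{(1+\mathbb Ez^2)(1+\mathbb Ez'^2)}} .$$

**Lemma 11 (Łojasiewicz; see Absil et al., 2005, Theorem 2.2).** *Let $\varphi$ be real analytic on $\mathbb R^n$, and let $y(t)$ be a bounded $C^1$ curve. Suppose that for some $c>0$ and all $t$, we have $\frac d{dt}\varphi(y)<0$ and $\frac d{dt}\varphi(y)\le-c\|\nabla\varphi(y)\|\|\dot y\|$. Then $y(t)$ converges.*

**Lemma 12 (Lee et al., 2019, Theorem 2).** *Let $\mathcal T$ be a $C^1$ diffeomorphism of $\mathbb R^n$. Call a fixed point unstable if the derivative of $\mathcal T$ there has an eigenvalue of modulus greater than one. Then the set of points whose iterates converge to some unstable fixed point has Lebesgue measure zero.*
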